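# Convergence of AttnPINNs: a short proof without time stepping

Claude

*Autonomous unpublished manuscript*

Song [1] introduced AttnPINNs, which pass delayed values of a pre-trained network through self-attention blocks. The main theorem of [1] bounds the squared $L^2$ error by $\mathcal O(\Delta t^N)+\mathcal O(\varepsilon)+\mathcal O(\varepsilon_p)$. We prove this bound in a few lines, under the conventions that the original proof uses, and remove its first term.

| Proof in [1] | Proof given here |
|---|---|
| Each block imitates an Adams–Bashforth step | Each block is a pure delay |
| Needs an emulation lemma and a truncation estimate | Needs neither |
| Tracks errors through all the blocks | Uses one triangle inequality |

**Scope.** Three of those conventions are missing from the printed statement, and without them the statement is false. We therefore cannot prove it word for word, and we show that none of the three can simply be deleted. For the algorithm exactly as printed, we determine the best possible error for every equation. Under mild size conditions, this error is zero for almost every pre-trained network.

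[1] J. Song (supervisor Z. Yan), AttnPINNs: Physics-informed neural networks under the self-attention mechanism for solving PDEs, talk at Brown University, 18 October 2024.

## Outline

1. Background and earlier work
2. The framework, the short proof (§2.2), and general equations (§2.3)
3. Counterexamples to the literal statement
4. Analysis and summary

## 1.1 PINNs

**Problem setup:**

$$
\begin{cases}
u_t=\mathcal N[x;u], & (x,t)\in\Omega=\Omega_0\times[0,T],\\
\mathcal I[x;u(x,0)]=0, & x\in\Omega_0,\\
\mathcal B[x;u(x,t)]=0, & x\in\partial\Omega_0,\ t\in[0,T].
\end{cases}\tag{1}
$$

Here $\Omega_0\subset\mathbb R^d$ is bounded, and $\|\cdot\|$ denotes the norm of $L^2(\Omega)$. A physics-informed neural network (PINN) is trained on the residuals of (1) [2]. AttnPINNs freeze such a network, a continuous function $u_p$ on $\mathbb R^{d+1}$, and post-process its values.

[2] M. Raissi, P. Perdikaris, and G. E. Karniadakis, J. Comput. Phys., 378 (2019), pp. 686–707.

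## 1.2 Related methods

The only earlier proof of the bound that we know is the one in [1]. It rests on the emulation of Adams methods by attention, due to Geneva and Zabaras [3]. Our arguments borrow three ideas.

**(I) Approximate the exact flow instead of a numerical scheme** (Theorem 1).

- Flow-map learning (Qin, Wu and Xiu, 2019) [4]

**(II) Quantize the tokens, encode them in one number, and decode** (Theorem 2).

- Sums that encode sets and multisets (Zaheer et al., 2017; Xu et al., 2019) [5, 6]
- Contextual mappings (Yun et al., 2020; Kajitsuka and Sato, 2023) [7, 8]
- Attention used as a sum (Alberti et al., 2023) [9]

**(III) Count dimensions to get generic injectivity** (Theorem 3).

- Delay embeddings (Sauer, Yorke and Casdagli, 1991) [10]
- Their almost-everywhere form (Barański, Gutman and Śpiewak, 2018) [11]
- Finite witnesses for analytic networks (Amir et al., 2023) [12]

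We use none of these results as a black box.

[3] N. Geneva and N. Zabaras, Transformers for modeling physical systems, Neural Netw., 146 (2022), pp. 272–289.

[4] T. Qin, K. Wu, and D. Xiu, Data driven governing equations approximation using deep neural networks, arXiv:1811.05537.

[5] M. Zaheer et al., Deep Sets, NeurIPS 2017.

[6] K. Xu, W. Hu, J. Leskovec, and S. Jegelka, How powerful are graph neural networks?, ICLR 2019.

[7] C. Yun et al., Are Transformers universal approximators of sequence-to-sequence functions?, arXiv:1912.10077.

[8] T. Kajitsuka and I. Sato, Are Transformers with one layer self-attention using low-rank weight matrices universal approximators?, arXiv:2307.14023.

[9] S. Alberti, N. Dern, L. Thesing, and G. Kutyniok, Sumformer: Universal approximation for efficient Transformers, arXiv:2307.02301.

[10] T. Sauer, J. A. Yorke, and M. Casdagli, Embedology, J. Stat. Phys., 65 (1991), pp. 579–616.

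[11] K. Barański, Y. Gutman, and A. Śpiewak, A probabilistic Takens theorem, arXiv:1811.05959.

[12] T. Amir et al., Neural injective functions for multisets, measures and graphs via a finite witness theorem, arXiv:2306.06529.

## 2.1 The framework of AttnPINNs

As in the analysis of [1], the solution is scalar, there is no dimension lifting, and the sequence operator consists of time delays.

**Component 1: Window.** The $N$ tokens at $(x,t)$ are

$$Z(x,t)=(z_1,\dots,z_N)=\big(u_p(x,t-N\Delta t),\dots,u_p(x,t-\Delta t)\big).$$

**Component 2: Block.** With query, key and value networks $\mathcal F_q,\mathcal F_k,\mathcal F_v$,

$$B(Z)_i=z_i+\sum_{j=1}^N\alpha_{ij}\mathcal F_v(z_j),\qquad
\alpha_{ij}=\operatorname{softmax}_j\!\big(\mathcal F_q(z_i)^\top\mathcal F_k(z_j)/\sqrt{D_k}\big).$$

**Component 3: Stacking and output.** A network $\mathcal P$ is applied to the last token after $M$ identical blocks. Two ways of stacking occur in [1].

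- Algorithm 1 of [1] keeps a *fixed window*: $u_{\rm Attn}=\mathcal P\big(B^M(Z)_N\big)$.
- The proof in [1] uses a *sliding window*: $u_{\rm Attn}=\mathcal P(u^{(M)})$, where $u^{(0)}=u_p$ and

$$u^{(m)}(x,t)=B\big(u^{(m-1)}(x,t-N\Delta t),\dots,u^{(m-1)}(x,t-\Delta t)\big)_N.\tag{2}$$

The two agree when $M=1$. The parameter $\theta$ collects the weights of $\mathcal F_q,\mathcal F_k,\mathcal F_v$ and $\mathcal P$. For these we use $\tanh$ networks with one hidden layer of unrestricted width.

## 2.2 Convergence analysis

**The statement in [1]:**

**Assumption 1.** *For each $\varepsilon_p>0$ there is $\delta>0$ with $|u_p-u|<\varepsilon_p$ on $\Omega_0\times(-\delta,\delta)$.*

Under this assumption, [1, Theorem 1] asserts that, given $\Delta t,\varepsilon,\varepsilon_p$, some $\theta^*$ and $M$ achieve

$$\|u_{\rm Attn}-u\|^2\le\mathcal O(\Delta t^N)+\mathcal O(\varepsilon)+\mathcal O(\varepsilon_p).\tag{3}$$

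The constants must be independent of $\Delta t,\varepsilon,\varepsilon_p$, since otherwise the zero network would satisfy (3). The proof in [1] works under the following conventions.

- **(C1)** *The operator acts on token values: $\mathcal N[x;u]=f(u(x,t))$, where $f$ is $L$-Lipschitz.*

  In [1], the value network computes $\mathcal N$ from a single token, and $\mathcal O(\varepsilon_p)$ errors are passed through $\mathcal N$. If $u$ is bounded, a locally Lipschitz $f$ suffices, because we may make $f$ constant on each side of the range of $u$.

- **(C2)** *For some $M\ge1$ and $\tau=M\Delta t$, the solution extends to times $[-\tau,T]$, and $|u_p-u|(x,t-\tau)\le\varepsilon_p$ for all $(x,t)\in\Omega$.*

  This is the case $n=M$ of the first display of the proof in [1], where Assumption 1 is applied to all earlier times. On that reading one can take $M=\lceil T/\Delta t\rceil$, so that $\tau<T+\Delta t$.

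- **(C3)** *The blocks are stacked as in (2).*

**The ability of the output layer:**

The only approximation result we need is the classical one.

**Lemma 1** (Hornik [13, Theorems 1 and 2]). *Networks with one hidden $\tanh$ layer are dense*

*(a) in $C(K)$, for every compact $K\subset\mathbb R^n$;*

*(b) in $L^2(\mu)$, for every finite Borel measure $\mu$ on $\mathbb R^n$.*

**Convergence theorem:**

**Theorem 1.** *Let $N\ge1$ and $\Delta t>0$, and assume (C1)–(C3). For every $\varepsilon>0$ there is $\theta^*$ such that*

$$\sup_\Omega|u_{\rm Attn}-u|\le\varepsilon+e^{L\tau}\varepsilon_p.\tag{4}$$

*In particular, $\|u_{\rm Attn}-u\|^2\le2|\Omega|(\varepsilon+e^{2L\tau}\varepsilon_p)$ for $\varepsilon,\varepsilon_p\le1$. This is (3) without its first term.*

***Proof:*** Let $S_\tau$ be the time-$\tau$ flow of $\dot z=f(z)$. By uniqueness, $u(x,t)=S_\tau(u(x,t-\tau))$. By Grönwall's inequality, $S_\tau$ is $e^{L\tau}$-Lipschitz.

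Take $\mathcal F_v=0$. Then (2) reads $u^{(m)}(x,t)=u^{(m-1)}(x,t-\Delta t)$, so the output layer receives $z=u_p(x,t-\tau)$. For $(x,t)\in\Omega$ these values lie in a compact interval. By Lemma 1(a), choose $\mathcal P$ with $|\mathcal P-S_\tau|\le\varepsilon$ on that interval. Then (C2) gives

$$|u_{\rm Attn}-u|(x,t)\le|\mathcal P(z)-S_\tau(z)|+|S_\tau(z)-S_\tau(u(x,t-\tau))|\le\varepsilon+e^{L\tau}\varepsilon_p.\qquad\square$$

The proof applies unchanged to systems. The next two remarks cover other readings of [1].

**Remark 1 (operators on profiles).** Suppose a token is a whole profile in $X=L^2(\Omega_0)$. Replace (C1) by the condition $u(\cdot,t)=S(u(\cdot,t-\tau))$, where $S:X\to X$ is $\Lambda$-Lipschitz. This covers Lipschitz operators $\mathcal N$ on $X$ and generators of $C_0$-semigroups.

Let $\Pi_n$ project onto the first $n$ vectors of an orthonormal basis. Then

$$\|\Pi_nS(\Pi_nz)-S(z)\|_X\le\Lambda\|\Pi_nz-z\|_X+\|\Pi_nS(z)-S(z)\|_X\to0$$

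uniformly on the compact set $\{u_p(\cdot,t-\tau):0\le t\le T\}$. By Lemma 1(a), a network acting on $n$ coefficients therefore approximates $S$ on this set. The same proof gives $\sup_t\|u_{\rm Attn}-u\|_X\le\varepsilon+\Lambda|\Omega_0|^{1/2}\varepsilon_p$.

**Remark 2 (no output layer).** Suppose keys may depend on position, as they do in the construction of [3]. Give the last position the score $\lambda$ and the others the score $0$. Let $\lambda\to\infty$, and let $\mathcal F_v\to S_{\Delta t}-\mathrm{id}$ locally uniformly. Then $B(Z)_N\to S_{\Delta t}(z_N)$ locally uniformly. By induction on $m$,

$$u^{(m)}(x,t)\to S_{m\Delta t}\big(u_p(x,t-m\Delta t)\big)\quad\text{locally uniformly}.$$

Taking $m=M$ gives (4) with $\mathcal P=\mathrm{id}$. If the depth may vary with the point, take $m=\lfloor t/\Delta t\rfloor$ instead. For $\Delta t\le\delta$, Assumption 1 as printed then replaces (C2), and the error is at most $\varepsilon+e^{LT}\varepsilon_p$.

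[13] K. Hornik, Approximation capabilities of multilayer feedforward networks, Neural Netw., 4 (1991), pp. 251–257.

## 2.3 Convergence for general equations

This section is independent of Theorem 1. We drop (C1)–(C3), use the fixed window, and assume only that $u\in L^2(\Omega)$. In particular, $\mathcal N$ may be any differential operator.

**The best possible error:**

Let $W(x,t)$ be $Z(x,t)$ with its first $N-1$ entries sorted, and put

$$E=\inf\big\{\|G(W)-u\|^2:\ G:\mathbb R^N\to\mathbb R\text{ Borel}\big\}.$$

**Theorem 2.** *For all $\theta$ and $M$, $\|u_{\rm Attn}-u\|^2\ge E$. For every $\varepsilon>0$, some $\theta^*$ with $M=1$ gives $\|u_{\rm Attn}-u\|^2<E+\varepsilon$.*

Thus one block achieves (3) in every instance in which Algorithm 1 of [1] can achieve it at all.

***Proof:*** The block commutes with permutations of the tokens. Hence $B^M(Z)_N=B^M(W)_N$, which gives the lower bound.

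Call a function *good* if its squared distance from $u$ is less than $E+\varepsilon$. Good functions form an open subset of $L^2(\Omega)$. By the *law* of a map on $\Omega$ we mean the image of Lebesgue measure under it.

*Quantize.* By Lemma 1(b) for the law of $W$, some bounded continuous $G$ makes $G(W)$ good. Write $[z]=\eta\lfloor z/\eta\rfloor$, applied entrywise. By dominated convergence, $G([W])$ is good for small $\eta>0$. Fix such an $\eta$.

*Encode.* All tokens lie in an interval $(-R,R)$, on which $[z]$ takes finitely many values $r_1,\dots,r_J$. Set $v(z)=2RN(N+1)^k$ if $[z]=r_k$, and $v(z)=0$ otherwise. Take $\mathcal F_q=\mathcal F_k=0$, so that $\alpha_{ij}=1/N$. With $v$ in place of $\mathcal F_v$, the last output of the block is

$$y=z_N+2R\sum_{k=1}^Jn_k(N+1)^k,\qquad n_k=\#\{j:[z_j]=r_k\}\le N.$$

The sum is the integer nearest to $y/(2R)$, and its digits in base $N+1$ give the $n_k$. So $y$ determines $z_N$ and the $n_k$, and hence $[W]$. Thus $G([W])=\gamma(y)$ for a step function $\gamma$.

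*Pass to networks.* By Lemma 1(b) for the law of $y$, some network $\mathcal P$ makes $\mathcal P(y)$ good. Apply Lemma 1(b) to the sum of the laws of the $z_j$ and pass to a subsequence. This gives networks $v_i$ with $v_i(z_j)\to v(z_j)$ almost everywhere on $\Omega$, for each $j$. Since $\mathcal P$ is bounded and continuous, the outputs with $\mathcal F_v=v_i$ converge to $\mathcal P(y)$ in $L^2(\Omega)$. They are therefore eventually good. $\square$

**Almost every pre-trained network:**

Let $w$ be a $\tanh$ network on $\mathbb R^{d+1}$ with one or more hidden layers, all of width $H$. Let $u_p=g+\rho w$, where $g\in C^1(\mathbb R^{d+1})$ is fixed and $\rho$ is either $1$ or $t$. This includes the plain PINN $u_p=w$. For $C^1$ initial data it also includes the ansatz $u_p=u(x,0)+tw$, which matches the data exactly.

**Theorem 3.** *Let $N\ge d+2$, $H\ge(d+2)^2$ and $\Delta t>0$. For Lebesgue-almost every choice of the weights of $w$, we have $E=0$ for all $u\in L^2(\Omega)$. Hence (3) holds with $M=1$ and right-hand side $\varepsilon$.*

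***Proof:*** We show that $W$ is injective off a null set. Put $n=d+2$ and write

$$w(\xi)=c_0+\sum_{k=1}^Hc_k\,\phi(\xi,\omega_k),\qquad\phi(\xi,\omega)=\tanh\big(\omega\cdot(\psi(\xi),1)\big),$$

where $\psi$ is computed by the earlier layers. Their weight matrices are almost surely injective, and then so is $\psi$. Fix such a $\psi$ and fix $c_0$. Let $\vartheta=(c_k,\omega_k)_{k=1}^H\in\mathbb R^p$.

For finitely many distinct points $\xi$, the functions $\phi(\xi,\cdot)$ are linearly independent. Indeed, a nontrivial relation would annihilate every network on the finite set of points $\psi(\xi)$, contrary to Lemma 1(a).

For $a\in\mathbb R^{d+1}$, let $a_j=a-(0,(N+1-j)\Delta t)$. Fix $a$ with $\rho(a_j)\ne0$ for all $j$, which excludes only a null set.

*Claim: for almost every $\vartheta$, no $b\ne a$ has $W(b)=W(a)$.*

Such a $b$ satisfies $u_p(a_j)=u_p(b_{\pi(j)})$ for all $j$, for some permutation $\pi$ fixing $N$. Fix $\pi$. The equations read

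$$e_j(b)+\sum_{k=1}^Hc_kA_j(b,\omega_k)=0,\qquad j=1,\dots,N,\tag{5}$$

where $e_j$ is $C^1$ and independent of $\vartheta$, and

$$A_j(b,\omega)=\rho(a_j)\phi(a_j,\omega)-\rho(b_{\pi(j)})\phi(b_{\pi(j)},\omega).$$

First let $b\ne a$ lie in the countable set $\Gamma=a+\{0\}\times\Delta t\,\mathbb Z$. Since $a_N\ne b_N$, we have $A_N(b,\cdot)\not\equiv0$. The last equation in (5) is then a nontrivial analytic equation in $\vartheta$, so it holds only on a null set.

Now let $b$ lie in the open complement of $\Gamma$. The $2N$ points $a_j,b_j$ are distinct, so $A_1(b,\cdot),\dots,A_n(b,\cdot)$ are linearly independent. Fix $n$ disjoint groups of $n$ neurons. Let $D_i=\det\big(A_j(b,\omega_k)\big)$, with $j\le n$ and $k$ in group $i$. For each $b$, this is analytic in the $\omega_k$ of group $i$, and by independence it is not identically zero. At a solution $(b,\vartheta)$ of (5), one of two cases holds.

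- Some $D_i$ is nonzero. Then the first $n$ equations in (5) have independent gradients in the $c_k$.
- All $D_i$ vanish. For each $i$, take a nonvanishing partial derivative of $D_i$ of least order in the $\omega_k$ of group $i$, and remove one differentiation. The resulting $n$ functions vanish at $(b,\vartheta)$. Their gradients there are independent, because the groups are disjoint.

So these solutions lie on countably many $C^1$ manifolds of dimension $(d+1)+p-n=p-1$. The projections of these manifolds to $\mathbb R^p$ are null, which proves the claim.

The set of pairs consisting of a point $a$ and a full weight vector that admit such a $b$ is the projection of a locally closed set. It is therefore $\sigma$-compact, and Fubini's theorem applies. For almost all weights, $W$ is thus injective on a subset of $\Omega$ of full measure, which we may take to be $\sigma$-compact.

The inverse of $W$ is continuous on the image of each compact piece, so it is Borel. Take a Borel representative of $u$ and put $G=u\circ W^{-1}$, extended by zero. Then $G(W)=u$ almost everywhere, so $E=0$. Theorem 2 finishes the proof. $\square$

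## 3 Counterexamples

Take $\Omega=[0,1]^2$. Wherever all the values of $u_p$ that the network reads are zero, its output equals one fixed constant. Every $u_p$ below satisfies Assumption 1.

**Example 1: Constant growth.** Consider $u_t=1$ with $u(x,0)=0$ and periodic boundary conditions. The solution is $u=t$, and (C1) holds.

For $u_p=0$, both stackings have constant output. Hence, for all $\theta,M,N,\Delta t$,

$$\|u_{\rm Attn}-u\|^2\ge\min_c\int_0^1(t-c)^2\,dt=\frac1{12}.$$

The right side of (3) tends to zero with $\Delta t,\varepsilon,\varepsilon_p$. So **Assumption 1 alone does not imply (3)**, and (C2) cannot be deleted.

For $u_p=\min(t,0)$, (C2) holds too. With a fixed window and $N\Delta t<1$, the output is constant for $t\ge N\Delta t$. The squared error is then at least $(1-N\Delta t)^3/12$, so (C3) cannot be deleted.

**Example 2: The convection equation.** Consider $u_t+u_x=0$ with zero initial data and inflow $u(0,t)=(t-\frac12)_+^3$. The solution is $u=(t-x-\frac12)_+^3$.

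The network $u_p=0$ is exact for all $t\le\frac12$, so (C2) holds. The sliding-window output is constant, while $u$ is not. The error thus has a positive lower bound independent of $\theta,M,N,\Delta t$. So (C1) cannot be deleted when tokens are scalars.

## 4.1 Algorithm analysis

**Effect of $N$ and $M$.** In Theorem 1, depth serves only to reach back to times at which $u_p$ is accurate, and $N$ plays no role. The bound (3) is therefore not in itself evidence of a benefit from attention.

With a fixed window and unrestricted width, depth does not change the best error. What matters is whether the window separates points at which $u$ differs. The convection, reaction, Allen–Cahn and Burgers experiments of [1] all meet the size conditions of Theorem 3, which for $d=1$ are $N\ge3$ and $H\ge9$.

**Training cost.** Like the theorem in [1], our results only assert that suitable parameters exist. They do not bound the widths of $\mathcal F_v$ and $\mathcal P$, and they do not show that training finds $\theta^*$.

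## 4.2 Summary

- Under the conventions of its original proof, the convergence theorem follows from one approximation of the flow map. The bound is uniform and has no $\Delta t^N$ term.
- Under Assumption 1 alone, the statement is false.
- For the printed algorithm and any equation, the infimum of the squared error is $E$, and one block approaches it.
- When $N\ge d+2$ and $H\ge(d+2)^2$, $E=0$ for almost every pre-trained $\tanh$ network.

## 4.3 Future work

- Bound the widths and weights needed for a given accuracy.
- Decide whether depth reduces that cost.
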